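# Competing with the Bayes-Optimal Bandit Policy by Balancing Sampled Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arms of a Bayesian bandit are correlated, the optimal policy is intractable, and Thompson Sampling can be worse than it by a factor of order $\sqrt T$. Can an algorithm that only draws posterior samples stay within a fixed factor of the optimal Bayesian regret, for every prior? We show that it can, and we determine the best factor. With $K$ arms and one posterior sample per round, our algorithm has Bayesian regret at most $K\cdot\mathrm{OPT}_T+K^2(3+\ln T)$, where $\mathrm{OPT}_T$ is the regret of the Bayes-optimal policy. No sampling algorithm achieves a factor below $K$, even with an additive term $o(\sqrt T)$. Given exact posterior expectations, the method yields the factor $K$ with no additive term, $O(d\log T)$ in $d$-dimensional linear bandits, and a polynomial factor in tabular reinforcement learning.

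## 1 Introduction

A Bayesian bandit has a well-defined best policy, namely the one that minimizes regret on average over the prior. For independent arms and discounted rewards, this policy is an index rule [Gittins, 1979]. For correlated arms it must plan ahead, because a poor arm may reveal which other arm is good.

Practical algorithms do not plan. Thompson Sampling (TS) needs only posterior samples and has Bayesian regret $O(\sqrt{KT})$ under every prior [Bubeck and Liu, 2013]. This matches the optimal policy on the hardest priors, but says little about any particular one. Russo and Van Roy [2018] gave correlated priors on which TS is far from optimal, and proposed information-directed sampling (IDS) as a remedy. IDS can also lose a factor of order $\sqrt T$ with three arms (Section 6).

In this paper we ask for a guarantee that holds *prior by prior*. Guha and Munagala [2014] introduced this approximation view of posterior sampling. To our knowledge, no sampling algorithm with a bounded approximation ratio was known for general correlated priors.

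Our starting point is the model selection method of Afshar, Zhang and Pacchiano [2026]. They estimate each base learner's unobservable regret from a posterior sample and select the learner with the smallest estimate. One of their motivations is the *information lock*, in which suboptimal arms encode the best arm. They handle it by placing a specialized solver among the base learners. We show that, after one change to their potential, the solver need not be supplied. Balancing sampled regret across the arms competes with every policy at once. Our contributions are as follows.

- **A guarantee for every prior.** An algorithm that draws one posterior sample per round and does not know the horizon has regret at most $K\cdot\mathrm{OPT}_T+K^2(3+\ln T)$.
- **A matching lower bound.** The factor $K$ is optimal among sampling algorithms, including its constant. Even for explicitly listed priors, a polylogarithmic ratio is computationally intractable.
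- **Large action spaces.** In linear bandits and tabular Markov decision processes (MDPs), the ratio is governed by the dimension of the problem and not by the number of actions or policies.

## 2 Preliminaries

**Bayesian Stochastic Bandits.** An environment $\nu$ consists of $K\ge2$ reward distributions on $[0,1]$, with means $\mu_1,\dots,\mu_K$. It is drawn once from a prior $\mathcal P$. In round $t$ the learner pulls an arm $a_t$ and observes an independent reward from that arm. The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. The Bayesian regret of a policy $\pi$ is
$$\mathrm{BR}_T(\pi)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

Let $\mathcal F_t$ contain everything the learner has observed or drawn before round $t$. We write $\mathcal P_t$ for the posterior, $n_t(i)$ for the number of pulls of arm $i$ before round $t$, and
$$c_t(i)=\mathbb E[\Delta_i\mid\mathcal F_t].$$

**Balancing Sampled Regret.** Let $\tilde\Delta_t(i)$ be the gap of arm $i$ in an environment drawn from $\mathcal P_t$. When each base learner is a fixed arm, the rule of Afshar et al. [2026] pulls each arm once and then minimizes $n_t(i)\tilde\Delta_t(i)$. This potential vanishes at the sampled best arm, so the rule reduces to TS, as they observe.

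## 3 Problem Setup

Let $\mathrm{OPT}_T=\inf_\pi\mathrm{BR}_T(\pi)$, where $\pi$ may depend on $\mathcal P$ and $T$ and has unlimited computation. Randomized policies are mixtures of deterministic ones, so it suffices to compete with deterministic $\pi$.

**Definition 3.1 (Sampling Algorithm).** A sampling algorithm knows $K$ and $T$ and observes its rewards. Its only access to the prior is through independent draws from the current posterior, each of which describes a complete environment. It makes at most $Q(K,T)$ draws, where $Q$ is any finite function.

> **Objective.** Find the smallest $\rho$ for which some sampling algorithm satisfies
> $$\mathrm{BR}_T\le\rho\cdot\mathrm{OPT}_T+o(\sqrt T)$$
> uniformly over all priors on $K$ arms.

The additive term must be $o(\sqrt T)$ for the question to have content. Otherwise TS qualifies with $\rho=0$.

Guha and Munagala [2014] counted suboptimal pulls in place of regret. They proved that TS is a 2-approximation in two special cases and conjectured the same factor more generally. Sellke and Valiant [2026] proved it for independent arms. Lai [1987] obtained asymptotic Bayes optimality for regular priors. For structured bandits, Graves and Lai [1997] give asymptotic instance-wise guarantees, and Foster et al. [2021] give minimax guarantees. Neither yields a finite-time ratio for every prior. Model selection methods [Agarwal et al., 2017; Abbasi-Yadkori et al., 2020; Afshar et al., 2026] compete with the learners they are given, so the optimal policy would first have to be computed.

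## 4 Methodology & Algorithm

Afshar et al. re-evaluate all past rounds under the newest posterior sample. We evaluate each round once, under the sample drawn in that round, and never revise the charge. We also round the charge to a bit.

**Algorithm 1: Frozen Regret Balancing**

Set $\phi(i)=0$ for every arm. In rounds $t=1,2,\dots$:

1. Let $a_t$ minimize $\phi$, breaking ties toward the smallest index.
2. Draw an environment from $\mathcal P_t$ and compute its gap $\tilde\Delta_t(a_t)$.
3. Draw $\xi_t\sim\mathrm{Bernoulli}(\tilde\Delta_t(a_t))$ and add it to $\phi(a_t)$.
4. Pull $a_t$ and update the posterior.

The algorithm stays on an arm until that arm is charged, and then moves to the next. We call such a stretch of rounds a *run*. A *cycle* consists of one run on each of the arms $1,\dots,K$.

To see why this works, replay any competing policy on the rewards collected so far. The replay stops when it needs a reward that we have not yet drawn. The algorithm does not know which arm is needed, but it spends equally on all arms. About a $1/K$ share of its regret therefore buys observations that the competitor also pays for.

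Replaying a policy on logged or queued data is a known device [Li et al., 2011; Joulani et al., 2013]. Equalizing expenditure across alternatives appears in priced query problems [Charikar et al., 2002]. The difficulty here is that the prices are unobserved and are correlated with the information being bought.

## 5 Analysis

We state the assumptions and three lemmas, and then derive the main theorem. The remaining proofs are in the appendix.

### 5.1 Assumptions

1. **(Boundedness)** All gaps lie in $[0,1]$.
2. **(Correct Prior)** Posterior draws and expectations are computed from the true prior.

The upper bounds of this section use no relation between gaps and observations. They therefore also hold for the number of suboptimal pulls, and for stochastic partial monitoring.

### 5.2 Key Lemmas

Given $\nu$, draw a table $Y$ of independent rewards, and let the $n$-th pull of arm $i$ return $Y_{i,n}$. Fix a deterministic policy $\pi$ and run it on the same table. Let $N_i$ be the number of times it pulls arm $i$ in $T$ rounds, so that
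$$\mathrm{BR}_T(\pi)=\mathbb E\sum_i\Delta_iN_i.$$

The first lemma is a form of the posterior matching identity used by Russo and Van Roy [2014] and by Afshar et al. [2026].

**Lemma 5.1 (Matching).** Algorithm 1 satisfies
$$\mathbb E[\xi_t\mid\mathcal F_t,\nu,Y]=c_t(a_t)=\mathbb E[\Delta_{a_t}\mid\mathcal F_t].$$

*Proof.* Appendix A.1.

**Lemma 5.2 (Blocked Arm).** For any algorithm and every $t\le T$, there is an $\mathcal F_t$-measurable arm $b_t$ with $n_t(b_t)<N_{b_t}$. If $t<T$ and $a_t\ne b_t$, then $b_{t+1}=b_t$.

*Proof.* Appendix A.1.

Call a run a *hit* if $a_t=b_t$ in its first round. A hit may continue past the last entry that $\pi$ reads. Let $O_i$ count the rounds $t\le T$ that belong to a hit and satisfy $a_t=i$ and $n_t(i)\ge N_i$.

**Lemma 5.3 (Overshoot).** For every arm, $\mathbb E[\Delta_iO_i]\le2+\ln T$.

*Proof.* Appendix A.1.

**Theorem 5.4 (Guarantee for Every Prior).** For every prior and every $T$, Algorithm 1 satisfies
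$$\mathrm{BR}_T\le K\cdot\mathrm{OPT}_T+K^2(3+\ln T).$$

*Proof.* Let $C$ be the number of cycles completed in $T$ rounds. Each completed run contains exactly one charge. By Lemma 5.1,
$$\mathrm{BR}_T=\mathbb E\sum_t\xi_t\le K\,\mathbb E[C]+K.$$

Let $G_t$ indicate that round $t$ belongs to a hit. This variable is $\mathcal F_t$-measurable. By Lemma 5.2, the arm that is blocked at the start of a cycle stays blocked until its own run begins. Every completed cycle therefore contains a completed hit, so $C\le\sum_tG_t\xi_t$. Applying Lemma 5.1 again,
$$\mathbb E[C]\le\mathbb E\sum_tG_t\Delta_{a_t}.$$

At most $N_i$ pulls of arm $i$ have $n_t(i)<N_i$. Hence, by Lemma 5.3,
$$\mathbb E[C]\le\mathbb E\sum_i\Delta_i(N_i+O_i)\le\mathrm{BR}_T(\pi)+K(2+\ln T).$$
Substitute this bound and take the infimum over $\pi$. ∎

### 5.3 Understanding the Theoretical Guarantee

**The factor $K$.** The next theorem shows that the answer to the objective of Section 3 is exactly $\rho=K$.

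**Theorem 5.5 (Lower Bound).** For every $K\ge2$ and $0\le\rho<K$, there is $c>0$ with the following property. For every sampling algorithm there are infinitely many horizons $T$, each with a prior on which
$$\mathrm{BR}_T\ge\rho\cdot\mathrm{OPT}_T+c\sqrt T.$$

*Proof.* Appendix A.2.

**The additive term.** If the posterior mean gaps are known exactly, regret can be balanced within each round. The *harmonic rule* pulls arm $i$ with probability proportional to $1/c_t(i)$, or pulls an arm with $c_t(i)=0$ if there is one. Similar weights appear in the Harmonic algorithm of Raghavan and Snir [1994] and in inverse gap weighting [Abe and Long, 1999].

**Theorem 5.6.** For every prior and every $T$, the harmonic rule satisfies $\mathrm{BR}_T\le K\cdot\mathrm{OPT}_T$.

*Proof.* Appendix A.3.

In particular, this rule has bounded Bayesian regret whenever any policy does.

**Access to the prior.** Theorem 5.5 concerns algorithms that can only sample. Brukhim et al. [2025] showed that bandit learning can be computationally hard even when few queries suffice. For Bayesian regret, hardness persists when the whole prior is listed in the input.

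**Theorem 5.7.** Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $T$ and the size of an explicitly listed prior guarantees
$$\mathrm{BR}_T\le2^{(\log K)^{1-\gamma}}\,\mathrm{OPT}_T.$$

*Proof.* Appendix A.4.

## 6 Comparison with Thompson Sampling

Consider the following information lock with three arms. Draw fair bits $w_1,w_2$, and set $z=1+(w_1\oplus w_2)$ and $\varepsilon=1/(4\sqrt T)$. Arm $i\in\{1,2\}$ is Bernoulli with mean $\frac12+\varepsilon\mathbf 1\{i=z\}$. Each pull of arm 3 draws a uniform $l\in\{1,2\}$ and returns $(2l+w_l)/20$.

Pulling arm 3 until both bits appear takes three rounds on average and reveals $z$. Thus $\mathrm{OPT}_T\le3$. Algorithm 1 has regret $O(\log T)$, and the harmonic rule has regret at most 9.

TS never pulls arm 3, and the fixed-arm rule of Section 2 pulls it once. IDS, in its standard form, minimizes squared expected regret divided by information about the best arm. A first pull of arm 3 has the largest expected gap and gives no information about $z$. Moving its probability to arm 1 improves the ratio, so IDS never pulls it either.

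All three algorithms therefore learn about $z$ only from the Bernoulli arms. The divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\varepsilon)$ is at most $4\varepsilon^2$. Pinsker's inequality gives
$$\mathbb P(a_t=z)\le\tfrac12+\sqrt{2T\varepsilon^2},$$
so each algorithm has regret at least $\sqrt T/30$.

## 7 Linear Bandits and Reinforcement Learning

With many actions, we balance regret over a small set of *options*. Each option is a batch of rounds from which a competitor's next observation can be reconstructed.

Before each batch, we compute for every option $j$ an upper bound $u(j)$ on its posterior expected regret. We select $j$ with probability proportional to $1/u(j)$, or select an option with $u(j)=0$ if there is one.

**Linear Bandits.** Each action $a$ in a finite set has a feature vector $x_a\in\mathbb R^d$. Its reward is $\langle x_a,\theta\rangle$ plus independent standard Gaussian noise. The prior on $\theta$ is arbitrary, subject to gaps being at most 1.

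Let $J=\lceil\log_2T\rceil$. For $B\in\{1,\frac12,\dots,2^{-J}\}$, let $\mathcal A_B$ contain the actions whose posterior mean gap is at most $B$. Each nonempty $\mathcal A_B$ defines an option, which plays a *volumetric spanner* of $\mathcal A_B$ [Hazan and Karnin, 2016]. This is a nonempty list of at most $2d$ of its actions such that every feature vector of $\mathcal A_B$ is a linear combination of theirs, with coefficients of Euclidean norm at most 1. We set $u(B)=2dB$.

**Theorem 7.1.** For every prior and every finite action set, this rule satisfies
$$\mathrm{BR}_T\le2d\,(\lceil\log_2T\rceil+1)\,(2\,\mathrm{OPT}_T+1).$$

**Tabular MDPs.** Consider $T$ episodes of length $H$, with $S$ states, $A$ actions and a fixed initial state. Each triple $e=(s,a,h)$ has an unknown distribution $\nu(e)$ over rewards and next states. Rewards take values in a fixed finite subset of $[0,1]$, and the prior is arbitrary.

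Let $\Pi$ be the finite set of deterministic, history-dependent policies for one episode. For $\sigma\in\Pi$, let $\Delta_\nu(\sigma)\ge 0$ be its suboptimality, and let $q_\nu^\sigma(e)$ be its probability of visiting $e$. Regret is the sum of the suboptimalities of the policies played.

There is one option for each triple $e$. We set
$$u(e)=\min_{\sigma\in\Pi}\mathbb E\Big[\Delta_\nu(\sigma)\min\{T,1/q_\nu^\sigma(e)\}\ \Big|\ \text{history}\Big].$$
The option repeats a minimizing $\sigma$ until an episode visits $e$, for at most $T$ episodes.

**Theorem 7.2.** For every prior, this rule satisfies $\mathrm{BR}_T\le(SAH)^2\,\mathrm{OPT}_T$.

Both theorems are proved in Appendix A.3.

## 8 Discussion and Future Work

Our bounds are tight for sampling algorithms on $K$ arms with general reward distributions. We have no matching lower bounds for Section 7. The rule for MDPs needs no planning across episodes, but we do not give an efficient method for its one-episode optimization. For explicitly listed priors, a gap remains between Theorems 5.6 and 5.7.

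Balancing also has a cost, since it keeps pulling arms that look useless. Theorem 5.5 explains why: posterior samples may not distinguish a useless arm from a lock. It would be valuable to identify classes of priors on which this exploration can safely be reduced.

## 9 Conclusion

Balancing posterior-sampled regret across arms approximates the Bayes-optimal regret within a factor $K$, up to an additive logarithmic term, under every prior. No sampling algorithm has a smaller factor. The proof replays the optimal policy on the algorithm's own data, and the same argument extends to linear bandits and tabular MDPs.

## A Appendix

### A.1 PROOFS OF THE KEY LEMMAS

**Proof of Lemma 5.1.** The arm $a_t$ is $\mathcal F_t$-measurable. The sample and the coin are generated from $\mathcal P_t$ with fresh randomness, so given $\mathcal F_t$ they are independent of $(\nu,Y)$. The sampled environment and the true one have the same conditional law, so the sampled gap has conditional mean $c_t(a_t)$. ∎

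**Proof of Lemma 5.2.** Replay $\pi$ from its first round on the table entries revealed before round $t$. Stop when it first requests an unrevealed entry, and let $b_t$ be the arm requested.

Each completed step of the replay uses a different entry, and only $t-1<T$ entries are revealed. The request therefore occurs within the first $T$ steps of $\pi$. The requested entry is $Y_{b_t,\,n_t(b_t)+1}$, so $N_{b_t}>n_t(b_t)$. If $a_t\ne b_t$, this entry stays unrevealed and the next replay stops at the same place. ∎

**Proof of Lemma 5.3.** Fix $i$ and write $c_t=c_t(i)$. Let $I_t$ indicate that round $t$ is counted in $O_i$. This variable is determined by $(\mathcal F_t,Y)$.

By Lemma 5.2, once $n_t(i)\ge N_i$, no new hit on arm $i$ can begin. All counted rounds therefore lie in a single run, and $\sum_tI_t\xi_t\le1$.

Put $M_t=\min\{T,1/c_t\}$, with $1/0=\infty$. Since $1\le c_tM_t+\mathbf 1\{c_t<1/T\}$,
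$$\mathbb E[\Delta_iO_i]\le\underbrace{\sum_t\mathbb E[\Delta_iI_tc_tM_t]}_{\text{(I)}}+\underbrace{\sum_t\mathbb E\big[\Delta_i\mathbf 1\{c_t<1/T\}\big]}_{\text{(II)}}.$$

In (II), conditioning on $\mathcal F_t$ replaces $\Delta_i$ by $c_t$, so $\text{(II)}\le1$.

In (I), condition on $(\mathcal F_t,\nu,Y)$ and apply Lemma 5.1:
$$\text{(I)}=\mathbb E\Big[\Delta_i\sum_tI_t\xi_tM_t\Big]\le\mathbb E\Big[\Delta_i\max_{t\le T}M_t\Big].$$
For $0<v<T$, let $\tau$ be the first round with $c_\tau<1/v$. This is a stopping time, so
$$\mathbb E\big[\Delta_i\mathbf 1\{\max_{t\le T}M_t>v\}\big]=\sum_{t\le T}\mathbb E\big[c_t\mathbf 1\{\tau=t\}\big]\le\min\{1,1/v\}.$$
Integrating over $v\in(0,T)$ gives $\text{(I)}\le1+\ln T$. ∎

### A.2 PROOF OF THEOREM 5.5

**Environments.** Fix a small $\delta\in(0,\frac14)$ and a large integer $m$. Set
$$T=\lceil Km\ln(1/\delta)\rceil,\qquad \varepsilon=\delta/\sqrt T,\qquad Q=\max\{1,Q(K,T)\},\qquad W=TKQ^2.$$
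An environment is specified by a best arm $z\in[K]$ and keys $w_{i,l}\in[W]$, for $i\in[K]$ and $l\in[m]$.

Fix an injection $f:[m]\times[W]\to(0,\frac14)$. A pull of arm $i$ independently draws a uniform index $l\in[m]$, a fair sign $s$, and a bit $\beta$ with mean $\frac12+\varepsilon\mathbf 1\{i=z\}$. It returns
$$\tfrac14+\tfrac\beta2+s\,f(l,w_{i,l}).$$
The reward reveals exactly $(\beta,s,l,w_{i,l})$, and we say that the pair $(i,l)$ has been *seen*. Every arm other than $z$ has gap $g=\varepsilon/2$.

**Priors.** Under the null prior $\mathcal P_0$, the arm $z$ and all keys are independent and uniform. Call $h:[W]\to[K]$ balanced if every value has $W/K$ preimages. For a pair $(j,l)$ and a balanced $h$, the planted prior $\mathcal P_{j,l,h}$ is $\mathcal P_0$ conditioned on $h(w_{j,l})=z$.

Under a planted prior, a policy can pull arm $j$ until $(j,l)$ is seen, and then pull $z$. The waiting time has mean $m$ and is independent of $z$. Hence
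$$\mathrm{OPT}_T\le gm(1-1/K).\tag{1}$$

**Posterior draws do not locate the lock.** Fix $(j,l)$ and choose a balanced $h$ uniformly at random. Until $(j,l)$ is seen, the likelihood of the rewards does not involve $w_{j,l}$. A posterior draw then has the same law as under $\mathcal P_0$, except that its $(j,l)$ key is uniform on $h^{-1}(\tilde z)$, where $\tilde z$ is its best arm.

Given $z$ and everything the algorithm has received so far, $h$ is uniform among the balanced maps consistent with the earlier draws. The new key repeats an earlier drawn value with probability at most $KQ/W$. Otherwise, by symmetry, it is uniform over the values not yet drawn. Both statements also hold under $\mathcal P_0$, so the two laws of the new key are within total variation distance $KQ/W$.

We can therefore couple the planted run and the null run, with the same $z$, so that they agree until $(j,l)$ is seen, except with probability $KQ^2/W=1/T$.

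Let $U_t$ be the fraction of pairs still unseen before round $t$ of the null run. Averaging over uniform $(j,l)$ and $h$ gives
$$\mathbb E_{j,l,h}[\mathrm{BR}_T]\ge g\sum_{t=1}^T\mathbb E_0\big[\mathbf 1\{a_t\ne z\}\,U_t\big]-g.\tag{2}$$

**The null run.** Under $\mathcal P_0$, the algorithm together with its posterior draws is an ordinary randomized policy. Compare its run with one in which all bits $\beta$ are fair. For each $z$ the divergence is at most $4T\varepsilon^2=4\delta^2$, so Pinsker's inequality gives
$$\mathbb P_0(a_t\ne z)\ge1-1/K-2\delta.$$

Draw each arm's sequence of indices in advance. As $m\to\infty$, the fraction of $[m]$ missed by the first $\lfloor xm\rfloor$ indices converges in probability to $e^{-x}$. By monotonicity, the convergence is uniform in $x\ge0$. So for large $m$, with probability at least $1-\delta$, every round $t$ satisfies
$$U_t\ge\frac1K\sum_ie^{-n_t(i)/m}-\delta\ge e^{-(t-1)/(Km)}-\delta,$$
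where the second step is Jensen's inequality. Combining the last two displays,
$$\mathbb E_0\big[\mathbf 1\{a_t\ne z\}\,U_t\big]\ge(1-1/K)\,e^{-(t-1)/(Km)}-4\delta.$$

**Conclusion.** We have $\sum_{t\le T}e^{-(t-1)/(Km)}\ge Km(1-\delta)$ and $T\le2Km\ln(1/\delta)$. By (1) and (2), some planted prior satisfies
$$\mathrm{BR}_T-\rho\,\mathrm{OPT}_T\ge gm\Big[\big(1-\tfrac1K\big)\big(K(1-\delta)-\rho\big)-8K\delta\ln\tfrac1\delta-\tfrac1m\Big].$$
Choose $\delta$, depending only on $K$ and $\rho$, so that the bracket is at least $(K-\rho)/4$ for all large $m$. The theorem follows because $gm\ge\delta\sqrt T/(4K\ln(1/\delta))$. ∎

### A.3 PROOFS OF THEOREMS 5.6, 7.1 AND 7.2

Consider the rule of Section 7 with at most $M$ options. It starts new batches until $T$ rounds (episodes, for MDPs) have been played, so there are at most $T$ batches. We charge the last batch in full, which can only increase regret.

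Let $\mathcal G_k$ contain the history before batch $k$, together with any independent auxiliary randomness used so far in the analysis. Let $j_k$ be the option selected.

**Lemma A.1.** Let an option $j_k^\star$ and a nonnegative function $w_k(\cdot)$ be determined by $\mathcal G_k$, and suppose that $u_k(j_k^\star)\le\mathbb E[w_k(\nu)\mid\mathcal G_k]$. Then
$$\mathrm{BR}_T\le M\,\mathbb E\sum_k\mathbf 1\{j_k=j_k^\star\}\,w_k(\nu).$$

*Proof.* If some $u_k(j)=0$, the batch has zero conditional expected regret. Otherwise, let $p_k$ be the selection probabilities. The product $p_k(j)u_k(j)$ does not depend on $j$, so the conditional expected regret of the batch is at most
$$M\,p_k(j_k^\star)\,\mathbb E[w_k(\nu)\mid\mathcal G_k].$$
Given $\mathcal G_k$, the choice $j_k$ is independent of $\nu$. This bound therefore equals $M\,\mathbb E[\mathbf 1\{j_k=j_k^\star\}w_k(\nu)\mid\mathcal G_k]$. Sum over $k$. ∎

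**Proof of Theorem 5.6.** The options are single pulls. Apply Lemma A.1 with $j_t^\star=b_t$ and $w_t(\nu)=\Delta_{b_t}$. By Lemma 5.2, at most $N_i$ rounds satisfy $a_t=b_t=i$. Hence
$$\mathrm{BR}_T\le K\,\mathbb E\sum_i\Delta_iN_i=K\,\mathrm{BR}_T(\pi).\qquad∎$$

**The shadow run.** For the other two theorems we run a copy of a deterministic policy $\pi$ inside the analysis. At each moment this *shadow* has one pending request for an observation.

We answer a request only with a variable that has the requested law, conditionally on $\nu$ and on everything that happened before we committed to using it. After the algorithm stops, we answer the remaining requests with fresh draws. By induction on the number of answers, $\nu$ and the shadow's run have the same joint law as in a true run of $\pi$.

Each batch answers at most one request. So any request pending at the start of a batch belongs to the first $T$ rounds or episodes of $\pi$.

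**Proof of Theorem 7.1.** We first recall why the spanner exists, following the exchange argument of Bhaskara et al. [2023]. Let the features of $\mathcal A_B$ span a space of dimension $r$. If $r=0$, any one action suffices. Otherwise work in that space, and choose features $v_1,\dots,v_{2r-1}$, with repetition allowed, to maximize the determinant of $V=\sum_iv_iv_i^\top$.

For a feature $x$ of $\mathcal A_B$, put $\ell=x^\top V^{-1}x$. Replacing $v_i$ by $x$ multiplies the determinant by
$$(1+\ell)(1-v_i^\top V^{-1}v_i)+(v_i^\top V^{-1}x)^2,$$
which is at most 1. Summing over $i$ gives $(1+\ell)(r-1)+\ell\le2r-1$, so $\ell\le1$. The coefficients $\alpha_i=v_i^\top V^{-1}x$ satisfy $\sum_i\alpha_iv_i=x$ and $\|\alpha\|^2=\ell\le1$.

Now let $b$ be the shadow's pending action, and let $c(b)$ be its posterior mean gap. Let $j_k^\star$ be the smallest level $B$ with $b\in\mathcal A_B$. This level is at most $2c(b)+1/T$, so Lemma A.1 applies with
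$$w_k(\nu)=2d\,(2\Delta_b+1/T).$$

If $j_k=j_k^\star$, let $y_i$ be the rewards of the batch, and let $\alpha$ be the coefficients of $x_b$. These coefficients are fixed before the batch is played. Answer the request with
$$\sum_i\alpha_iy_i+\sqrt{1-\|\alpha\|^2}\;Z,$$
where $Z$ is an independent standard Gaussian. This answer has the required law $\mathcal N(\langle x_b,\theta\rangle,1)$.

Each step of the shadow is charged at most once, and $M\le J+1$. Hence
$$\mathrm{BR}_T\le2d\,(J+1)\,(2\,\mathrm{BR}_T(\pi)+1).\qquad∎$$

**Proof of Theorem 7.2.** Given $\nu$, an option that repeats $\sigma$ lasts at most $\min\{T,1/q_\nu^\sigma(e)\}$ episodes in expectation. So $u(e)$ does bound its posterior expected regret.

In its $n$-th episode the shadow follows some $\sigma_n\in\Pi$ and requests transitions one at a time. If its pending triple is $e$, take $j_k^\star=e$ and
$$w_k(\nu)=\Delta_\nu(\sigma_n)\min\{T,1/q_\nu^{\sigma_n}(e)\}.$$
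The hypothesis of Lemma A.1 holds because $u(e)$ is a minimum over $\Pi$.

If option $e$ is selected and visits $e$, answer the request with the reward and next state observed there. The visit is determined before this observation is drawn, so the answer has law $\nu(e)$. If the option never visits $e$, it has used $T$ episodes and is the last batch. In both cases the request is charged only once.

Given $\nu$ and the shadow's earlier episodes, its $n$-th episode requests $e$ with probability $q_\nu^{\sigma_n}(e)$, and does so at most once. The expected total charge is therefore at most
$$\sum_{n=1}^T\sum_e\mathbb E\Big[\Delta_\nu(\sigma_n)\,q_\nu^{\sigma_n}(e)\min\{T,1/q_\nu^{\sigma_n}(e)\}\Big]\le SAH\cdot\mathrm{BR}_T(\pi).$$
Lemma A.1 with $M=SAH$ completes the proof. ∎

### A.4 PROOF OF THEOREM 5.7

Consider a monotone formula that is an AND of *clauses*, where each clause is an OR of *terms* and each term is an AND of variables. Let $k^\star\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra [2004] proved that, for every fixed $\gamma'\in(0,1)$, approximating $k^\star$ within $2^{(\log n)^{1-\gamma'}}$ is NP-hard, where $n$ is the size of the formula. We take $n\ge2$ to bound the total number of variables, terms and clauses.

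**The instance.** Set
$$\alpha=\frac1{4n},\qquad\eta=\frac\alpha n,\qquad\beta=\frac\eta{n^2},\qquad T=n^3.$$
There is one arm for each variable, one for each term, and one safe arm, so $K\le n+1$. Rewards are deterministic. The prior has three kinds of environments.

- In the *null* environment, variable arms pay $\frac12-\eta$ and all other arms pay $\frac12$.
- Each variable $v$ has an environment of mass $\alpha$. It agrees with the null, except that arm $v$ pays $\frac12$ and the terms containing $v$ pay 0.
- Each clause has an environment of mass $\beta$. It agrees with the null, except that the terms of that clause pay 1.

The null environment receives the remaining mass, which is at least $\frac12$.

**From an assignment to a policy.** Pull the $k^\star$ true variables, then the satisfied terms, and then the safe arm in all remaining rounds. If a variable arm pays $\frac12$, move to the safe arm at once. If a term pays 1, stay on it.

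This policy has regret at most $k^\star\eta$ in the null and variable environments, and at most $n$ in each clause environment. Hence
$$\mathrm{OPT}_T\le k^\star\eta+n^2\beta\le2k^\star\eta.$$

**From a policy to an assignment.** Fix the policy's random bits and run it on the null rewards. If it pulls a term of every clause, set to true the variables of all pulled terms. Otherwise set every variable to true. This gives a satisfying assignment, say with $k\le n$ true variables. In each of the following cases the policy's Bayesian regret is at least $k\eta/2$.

1. Some clause has no pulled term. The run in that clause's environment is then identical to the null run, and contributes at least $\beta T/2=n\eta/2$.
2. Some term is pulled while one of its variables $v$ has not yet been pulled. The environment of $v$ then contributes at least $\alpha/2=n\eta/2$.
3. Otherwise, the arms of all $k$ true variables are pulled. The null environment then contributes at least $k\eta/2$.

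A policy with ratio $\rho$ therefore yields $\mathbb E[k]\le4\rho k^\star$. By Markov's inequality, it gives an $8\rho$-approximation with probability at least $\frac12$. For $\rho=2^{(\log K)^{1-\gamma}}$, the cited result with $\gamma'=\gamma/2$ then implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
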